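\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\muf}{\mu_{\mathrm f}}

\title{On the global complexity of higher-order extrapolation in primal--dual
interior-point methods for quadratically constrained programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A global iteration bound is proven for a primal--dual interior-point method that
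takes Taylor extrapolation steps of any order~$p$. The objective and the equality
constraints are quadratic, the inequality constraints are affine, and no convexity
is assumed. The method starts near a segment of a barrier trajectory on which the
Jacobian is nonsingular, and its tolerance satisfies a Newton--Kantorovich
condition. Let $V$ be the total relative variation of the Jacobian and the tolerance
along the segment, let $\kappa$ be the curvature integral that governs first-order
steps, and let $K=1+\kappa/(1+V)$. Then $O(p^2 16^p(1+V)K^{2/(p+1)})$ iterations
suffice, so no derivative of the trajectory beyond the second enters the bound. The
linear systems may be solved inexactly, with residuals that add up to a quarter of
the tolerance. A suitable order gives $(1+V)\exp(O(1+\sqrt{\log K}))$ iterations,
and examples show that both this growth and the exponent $2/(p+1)$ are best
possible, the former for the number of linear solves. For convex quadratic programs
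with $m$ inequalities and feasible iterates, the method is on every instance within
a factor $O(q^4m^{1/(2p+2)})$ of the best piecewise polynomial path of degree~$q$ in
a Euclidean neighborhood of the trajectory, up to an additive logarithmic term. The
dependence on $m$ is sharp, and it disappears for $p\ge\log m$.
\end{abstract}

\noindent\textbf{Key words.} interior-point methods, extrapolation methods,
iteration complexity, inexact solves, nonconvex programming

\smallskip
\noindent\textbf{AMS subject classifications.} 90C51, 90C30, 90C60, 65H20

\section{Introduction}

This work bounds the number of higher-order extrapolation steps that are needed to
follow a barrier trajectory, also far away from a solution. The problems considered
are
\begin{equation}\label{eq:nlp}
 \operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad
 c_\cI(x)\ge0,\quad c_\cE(x)=0,
\end{equation}
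where $f$ and the components of $c_\cE$ are polynomials of degree at most two and
the $m\ge1$ components of $c_\cI$ are affine. Convexity is assumed only where this
is stated. Every problem with polynomial data can be written in this form by
introducing variables for slacks and products; the results then refer to the
rewritten problem.

\subsection{Notation}

We write $w=(x,\lambda)$, where $\lambda=(\lambda_\cI,\lambda_\cE)$ holds the
multipliers, and $A(x)$ for the Jacobian of all constraints. The vector of ones
is~$e$, the componentwise product is~$\circ$, and quotients and logarithms of
vectors are componentwise. The letter $C$ denotes positive absolute constants that
may change between occurrences. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are
absolute too.

For a vector-valued polynomial or power series $Q(\theta)=\sum_jQ_j\theta^j$, we set
$\norm Q_\Sigma=\sum_j\norm{Q_j}$, and likewise for seminorms. Markov's inequality
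\cite[Ch.~4]{DL93} states that a polynomial of degree at most~$d$ satisfies
$\max\norm{Q'}\le(2d^2/h)\max\norm Q$ on an interval of length~$h$. It holds for any
seminorm, as is seen by applying linear functionals. Repeated application gives, for
$t$ in the interval and $\tau\ge0$,
\begin{equation}\label{eq:markov}
 \sum_{j\ge1}\frac{\norm{Q^{(j)}(t)}}{j!}\,\tau^j
 \le\bigl(\exp(2d^2\tau/h)-1\bigr)\max\norm Q .
\end{equation}

\subsection{Interior-point methods}

A barrier trajectory \cite{FM68} is a curve of zeros, parameterized by~$\mu$, of
\begin{equation*}
 F^\mu(w)=\begin{pmatrix}\nabla f(x)-A(x)^T\lambda\\
 c_\cI(x)\circ\lambda_\cI-\mu e\\ c_\cE(x)\end{pmatrix}
 =F^0(w)-\mu\bar e,\qquad \bar e=\begin{pmatrix}0\\e\\0\end{pmatrix}.
\end{equation*}
For problem~\eqref{eq:nlp}, the map $F^\mu$ is quadratic. With $J(w)$ its Jacobian
and $F''$ its constant second derivative,
\begin{equation}\label{eq:quadratic}
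 F^\mu(w+u)=F^\mu(w)+J(w)u+\tfrac12F''[u,u],\qquad J(w+u)=J(w)+F''[u,\cdot\,].
\end{equation}

For linear and convex quadratic programs, short steps reduce $\mu$ from $\mu_0$ to
$\muf$ in $O(1+\sqrt m\log(\mu_0/\muf))$ iterations; see, e.g., \cite{Wri97}.
Adaptive first-order steps \cite{MTY93} can be much longer, and their number is
described by the curvature integral of Sonnevend, Stoer and Zhao
\cite{SSZ91,ZS93,MT08}. For linear programming, methods have also been compared on
each instance with the best piecewise linear path, both in a wide neighborhood of
the trajectory \cite{ADLNV22} and in a Euclidean one \cite{DMNV26}. Measuring steps
in norms other than the Euclidean one has led to faster methods for matrix scaling
\cite{CMTV17} and for problems with M-matrices \cite{Vla25}. Without convexity, the
corresponding theory is that of numerical continuation, where the number of Newton
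steps is bounded through Lipschitz constants of the Jacobian \cite[Ch.~5]{Deu04} or
through the length of the path in the condition metric \cite{Shu09}.

\subsection{Extrapolation methods}

An extrapolation step of order $p$ evaluates a Taylor polynomial whose terms solve
$p$ linear systems with one coefficient matrix. Extending the first-order result of
\cite{GOST01}, Heeman and Forsgren \cite{HF25} have shown that such steps give local
convergence of any order below $p+1$ at a regular solution of a nonlinear program.
High local orders can also be reached by repeating Newton steps with a fixed matrix
\cite{WZ96}, and local results for degenerate semidefinite programs are given in
\cite{MST26}. Taylor continuation of quadratic systems is known in mechanics as the
asymptotic numerical method \cite{Coc94}.

The discussion in \cite{HF25} asks for a complexity theory for orders above two, and
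for an analysis of how errors in the linear solves propagate into the higher-order
terms. Worst-case bounds of every order exist for linear and convex quadratic
programming \cite{MAR90,HY96}, but they approach the short-step bound from above and
so do not show an advantage of higher order. The step-size estimates of continuation
theory \cite[Ch.~5]{Deu04} take a bound on the derivative of order $p+1$ of the
trajectory as given. Estimating it through the norm of $F''$ leads back to the
short-step bound.

Both questions are answered here for problem~\eqref{eq:nlp}. The central observation
is that, as long as the Jacobian changes little \emph{along the trajectory}, the
higher derivatives of the trajectory are controlled by the second one. This is true
however fast the Jacobian changes in other directions. It leads to the following
results.
\begin{itemize}
\item On a trajectory with nonsingular Jacobian, from a nearby starting point and
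with a tolerance of Newton--Kantorovich size, first-order steps need $O((1+V)K)$
iterations, with $V$ and $K$ defined in~\eqref{eq:VK}. Order $p$ replaces $K$ by
$K^{2/(p+1)}$ at the price of a factor depending only on~$p$
(Theorem~\ref{thm:main}). The residuals of the $p$ linear systems need only add up
to a quarter of the tolerance, whatever the order.
\item On every convex quadratic program, with feasible iterates, order $p\ge\log m$
is optimal among all ways of following the trajectory by polynomial arcs of bounded
degree in the Euclidean neighborhood of radius $1/4$, up to a constant factor and an
additive term $\log(\mu_0/\muf)$. For smaller $p$ the factor is
$\Theta(m^{1/(2p+2)})$ in the worst case (Theorem~\ref{thm:qp} and
Proposition~\ref{prop:exponent}).
\item With the best order, $K$ is replaced by $\exp(O(1+\sqrt{\log K}))$. For the
number of linear solves this growth cannot be reduced, even for linear programs
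(Proposition~\ref{prop:cascade}). Repeated Newton steps of unit length do not have
the step lengths that underlie Theorem~\ref{thm:main}, with or without updates of
the matrix (Proposition~\ref{prop:newton}).
\end{itemize}

Section~\ref{sec:traj} proves the regularity of the trajectory, and
section~\ref{sec:step} analyzes one inexact step. They are combined in
section~\ref{sec:global}. Section~\ref{sec:qp} treats convex quadratic programming,
and section~\ref{sec:lower} contains the lower bounds.

\section{Trajectories}\label{sec:traj}

To cover methods that keep some equations satisfied exactly, we fix an affine
subspace $W$ of points and a linear subspace $R$ of residuals, of equal dimension,
such that $F^\mu(W)\subseteq R$ for all~$\mu$. Taking both to be the whole space is
always allowed. Let $U$ be the space of directions of~$W$. For $w\in W$ we regard
$J(w)$ as a map from $U$ to~$R$; note that $\bar e\in R$ and $F''[U,U]\subseteq R$.
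We fix any norm $\norm\cdot$ on $R$ and use the induced norm for operators on~$R$.

\begin{assumption}\label{asm:traj}
There is a continuous map $\bar w\colon[\muf,\mu_0]\to W$, where
$0<\muf<\mu_0$, such that $F^\mu(\bar w(\mu))=0$ and $J_\mu=J(\bar w(\mu))$ is
invertible for all $\mu\in[\muf,\mu_0]$.
\end{assumption}

By the implicit function theorem $\bar w$ is analytic, with
$J_\mu\bar w'=\bar e$ and $J_\mu\bar w''=-F''[\bar w',\bar w']$. For
$\nu\in[\muf,\mu_0]$ and $a,b\in R$, define
\begin{equation*}
 B_\nu(a,b)=\tfrac12F''[J_\nu^{-1}a,J_\nu^{-1}b],\qquad
 \abs a_\nu=\max_{\norm b\le1}\norm{B_\nu(a,b)},\qquad
 \omega(\nu)=2\max_{\norm a\le1}\abs a_\nu .
\end{equation*}
The seminorm $\abs\cdot_\nu$ measures how much a displacement changes the Jacobian,
and $\omega$ is the Lipschitz constant of the Newton--Kantorovich theory, measured in
the space of residuals.

\begin{assumption}\label{asm:tol}
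The tolerance $\epsilon$ is a positive Lipschitz function on $[\muf,\mu_0]$ with
$\omega(\mu)\epsilon(\mu)\le1/100$ for all~$\mu$.
\end{assumption}

The iterates will lie in the neighborhood
\begin{equation*}
 \cN(\mu)=\bigl\{w\in W:\norm{F^\mu(w)}\le\epsilon(\mu),\
 \norm{J_\mu(w-\bar w(\mu))}<3\epsilon(\mu)\bigr\}.
\end{equation*}
The first condition is the usual termination criterion. The second one selects the
branch $\bar w$, and the algorithm never has to test it. For an interval
$I\subseteq[\muf,\mu_0]$, let
\begin{equation*}
 V(I)=\int_I\Bigl(\norm{J_\mu'J_\mu^{-1}}
 +\frac{\abs{\epsilon'(\mu)}}{\epsilon(\mu)}\Bigr)d\mu,\qquad
 \kappa(I)=\int_I\Bigl(\frac{\norm{F''[\bar w',\bar w']}}{\epsilon(\mu)}\Bigr)^{1/2}d\mu,
\end{equation*}
where $J_\mu'=F''[\bar w'(\mu),\cdot\,]$, and set
\begin{equation}\label{eq:VK}
 V=V([\muf,\mu_0]),\qquad\kappa=\kappa([\muf,\mu_0]),\qquad K=1+\frac{\kappa}{1+V}.
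\end{equation}
For linear programming in the setting of section~\ref{sec:qp}, $\kappa$ is a constant
multiple of the curvature integral of \cite{SSZ91}.

Seen from a point $\nu$, the trajectory is
$y_\nu(\mu)=J_\nu(\bar w(\mu)-\bar w(\nu))$. By~\eqref{eq:quadratic},
\begin{equation}\label{eq:y}
 y_\nu+B_\nu(y_\nu,y_\nu)=(\mu-\nu)\bar e,\qquad
 2B_\nu(y_\nu(\mu),\cdot\,)=J_\mu J_\nu^{-1}-\mathrm{Id}.
\end{equation}
Since $(J_\mu J_\nu^{-1})'=(J_\mu'J_\mu^{-1})J_\mu J_\nu^{-1}$, Gronwall's inequality
gives
\begin{equation}\label{eq:gronwall}
 \norm{J_\mu J_\nu^{-1}-\mathrm{Id}}\le\exp(V(I))-1\qquad\text{for }\mu,\nu\in I.
\end{equation}

The next lemma is the main tool. The norm of the bilinear map does not appear in it.
Its proof is a Bernstein-type argument from approximation theory. The idea that a
weak norm can control higher derivatives through a product is that of the estimates
of Moser \cite{Mos66} and of Beale, Kato and Majda \cite{BKM84}.

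\begin{lemma}\label{lem:reg}
Let $B\colon R\times R\to R$ be symmetric and bilinear, and let
$\abs a=\max_{\norm b\le1}\norm{B(a,b)}$. Let $y$ be a smooth $R$-valued function on
a compact interval of length $\ell$ such that $y+B(y,y)$ is affine and
$\abs y\le\delta$ throughout. Then, for every $k\ge2$ with $16^{k+1}\delta\le1/2$,
\begin{equation*}
 \max\norm{y^{(k)}}\le2\cdot128^k\,\ell^{\,2-k}\max\norm{y''}.
\end{equation*}
\end{lemma}

\begin{proof}
By scaling, we may take the interval to be $[-1,1]$. With $M=\max\norm{y''}$, the
claim is then $\max\norm{y^{(k)}}\le8\cdot64^kM$.

Let $\cM_jy$ be the de la Vall\'ee Poussin mean of $y$, that is, the average of the
partial sums of degrees $j,\dots,2j-1$ of its Chebyshev series
\cite[Ch.~9]{DL93}. It has degree at most $2j-1$, and $\cM_j$ reproduces polynomials
of degree at most~$j$. It is twice one Fej\'er mean minus another, and Fej\'er means
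have positive kernels. Hence $\cM_j$ increases the maximum of any seminorm by a
factor of at most three. It follows that
\begin{equation*}
 \eta_j:=\max\norm{y-\cM_jy}\le4\max\norm{y-Q}
\end{equation*}
for every polynomial $Q$ of degree at most~$j$. The tangent at $0$ gives
$\eta_1\le2M$.

Let $g=y+B(y,y)$. The polynomial $Q=g-B(\cM_jy,\cM_jy)$ has degree at most $4j$, and
by symmetry of~$B$,
\begin{equation*}
 y-Q=-B(y+\cM_jy,\;y-\cM_jy).
\end{equation*}
As $\abs{y+\cM_jy}\le4\delta$, this gives $\eta_{4j}\le16\delta\eta_j$, and therefore
$\eta_{4^i}\le2M(16\delta)^i$. Consequently $y=\cM_1y+\sum_{i\ge0}\Delta_i$, where
$\cM_1y$ is affine and $\Delta_i=\cM_{4^{i+1}}y-\cM_{4^i}y$ has degree less than
$8\cdot4^i$ and satisfies $\max\norm{\Delta_i}\le4M(16\delta)^i$. Applying Markov's
inequality $k$ times,
\begin{equation*}
 \max\norm{\Delta_i^{(k)}}\le(64\cdot16^i)^k\cdot4M(16\delta)^i\le4\cdot64^kM\,2^{-i}.
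\end{equation*}
The same bound holds for the lower derivatives, so the series may be differentiated
termwise. Summing over $i$ proves the claim.
\end{proof}

Fix an order $p\ge1$. We call an $R$-valued polynomial $P(\theta)$ of degree at most
$p$ a \emph{model for $(\nu,\tau)$} if $P(0)=0$ and
\begin{equation}\label{eq:model}
 \abs P_{\nu,\Sigma}\le\frac1{100},\qquad
 \norm{P+B_\nu(P,P)+\theta\tau\bar e}_\Sigma\le\frac{\epsilon(\nu)}{10}.
\end{equation}
A model solves~\eqref{eq:y} approximately for $\mu=\nu-\theta\tau$. It is used only
in the analysis.

\begin{lemma}\label{lem:model}
Under Assumptions~\ref{asm:traj} and~\ref{asm:tol}, let $I$ be a compact interval of
length $\ell>0$ with $V(I)\le\delta_p:=16^{-(p+3)}/2$. Then a model for $(\nu,\tau)$
exists whenever $\nu\in I$ and
\begin{equation*}
 0<\tau\le2^{-39}p^{-2}\,\ell\,(1+\kappa(I))^{-2/(p+1)}.
\end{equation*}
\end{lemma}

\begin{proof}
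We drop the subscript $\nu$ and write $\epsilon=\epsilon(\nu)$,
$M=\max_I\norm{y''}$ and $k=p+1$. By \eqref{eq:y} and~\eqref{eq:gronwall},
$\abs y\le\delta_p$ on $I$, so Lemma~\ref{lem:reg} applies to the derivatives of
orders $3$ and~$k$.

The first of these bounds is $\norm{y'''}\le2^{22}M/\ell$. Hence
$\norm{y''}\ge M/2$ on a subinterval of length $2^{-23}\ell$. On $I$ we have
$\epsilon(\mu)\le2\epsilon$ and
$\norm{y''}=\norm{J_\nu J_\mu^{-1}F''[\bar w',\bar w']}\le2\norm{F''[\bar w',\bar w']}$.
Thus $\kappa(I)\ge2^{-23}\ell\,(M/(8\epsilon))^{1/2}$, or
\begin{equation*}
 M\ell^2\le2^{49}\epsilon\,\kappa(I)^2 .
\end{equation*}

Let $Q$ be the Taylor polynomial of $y$ of degree $p$ at~$\nu$. Choose an interval
$I'\subseteq I$ that contains $\nu$ and has length
$h=2^{-36}\ell(1+\kappa(I))^{-2/k}$. On $I'$, Taylor's theorem and the second bound
give
\begin{equation*}
 \norm{y-Q}\le2\cdot128^kM\ell^2(h/\ell)^k\le2^{50-29k}\epsilon\le\epsilon/100 .
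\end{equation*}
Therefore $\abs Q\le\delta_p+\omega\epsilon/200\le1/1000$ on $I'$, and the polynomial
\begin{equation*}
 Q+B(Q,Q)-(\mu-\nu)\bar e=(Q-y)+B(Q+y,Q-y)
\end{equation*}
has norm at most $\epsilon/50$ there. Both polynomials have degree at most $2p$, and
$\tau\le h/(8p^2)$. By~\eqref{eq:markov}, after the substitution
$\mu=\nu-\theta\tau$ their coefficient sums are at most three times these bounds. So
$P(\theta)=Q(\nu-\theta\tau)$ is a model.
\end{proof}

\section{Extrapolation step}\label{sec:step}

Let $w\in\cN(\nu)$, and let $\tau>0$ be a trial decrease of the barrier parameter
such that
\begin{equation}\label{eq:cap}
 \nu-\tau\ge\muf\qquad\text{and}\qquad
 \epsilon(\mu)\ge\epsilon(\nu)/2\quad\text{for all }\mu\in[\nu-\tau,\nu].
\end{equation}
For vectors $u_1,\dots,u_p\in U$, define the arc and its defect by
\begin{equation*}
 \hat w(\theta)=w+\sum_{j=1}^p\theta^ju_j,\qquad
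 D(\theta)=F^{\nu-\tau}(\hat w(\theta))-(1-\theta)F^{\nu-\tau}(w)
 =\sum_{j=1}^{2p}\theta^jD_j .
\end{equation*}
With $u_j=0$ for $j>p$, the coefficients are
\begin{equation}\label{eq:systems}
 D_1=J(w)u_1+F^{\nu-\tau}(w),\qquad
 D_j=J(w)u_j+\frac12\sum_{i=1}^{j-1}F''[u_i,u_{j-i}]\quad(j\ge2).
\end{equation}
Solving the linear systems $D_1=0,\dots,D_p=0$ in turn gives the extrapolation step
of \cite{HF25}, with end point $\hat w(1)$. We allow these systems to be solved
inexactly, each with the right-hand side formed from the terms actually computed,
and only require
\begin{equation}\label{eq:inexact}
 \norm{D_1}+\dots+\norm{D_p}\le\epsilon(\nu)/4 .
\end{equation}
The trial is \emph{accepted} if $\norm D_\Sigma\le\epsilon(\nu)/2$. This test can be
evaluated from~\eqref{eq:systems}, and it prevents a jump to another branch.

\begin{lemma}\label{lem:invariant}
Under Assumptions~\ref{asm:traj} and~\ref{asm:tol}, let $w\in\cN(\nu)$. Then
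$\norm{J(w)J_\nu^{-1}-\mathrm{Id}}\le0.03$, so $J(w)$ is invertible. If a trial
satisfying~\eqref{eq:cap} is accepted, then $\hat w(1)\in\cN(\nu-\tau)$ and
\begin{equation}\label{eq:arc}
 \norm{F^{\nu-\theta\tau}(\hat w(\theta))}\le2\epsilon(\nu-\theta\tau)
 \qquad\text{for all }\theta\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
The operator in the first claim is $2B_\nu(J_\nu(w-\bar w(\nu)),\cdot\,)$, of norm at
most $3\omega(\nu)\epsilon(\nu)$. By the definition of~$D$,
\begin{equation}\label{eq:defect}
 F^{\nu-\theta\tau}(\hat w(\theta))=(1-\theta)F^\nu(w)+D(\theta).
\end{equation}
The norm of this vector is at most $(1-\theta/2)\epsilon(\nu)$. Together
with~\eqref{eq:cap}, this proves \eqref{eq:arc} and the first condition in
$\cN(\nu-\tau)$. Put $\mu=\nu-\theta\tau$ and
$z=J_\mu(\hat w(\theta)-\bar w(\mu))$. Since
$z+B_\mu(z,z)=F^\mu(\hat w(\theta))$, we have
$\norm z\le2\epsilon(\mu)+\omega(\mu)\norm z^2/2$, which excludes
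$\norm z=3\epsilon(\mu)$. The inequality $\norm z<3\epsilon(\mu)$ holds at
$\theta=0$, so by continuity it holds at $\theta=1$.
\end{proof}

If the norm dominates the absolute value of each complementarity residual and
$2\epsilon(\mu)<\mu$, then \eqref{eq:arc} keeps $c_\cI(x)\circ\lambda_\cI$ positive
along the arc. In that case the step preserves $(c_\cI(x),\lambda_\cI)>0$.

The next lemma shows that neither the residual at $w$ nor the errors of the linear
solves build up in the recursion~\eqref{eq:systems}. Its constants do not depend on
the order.

\begin{lemma}\label{lem:accept}
Under Assumptions~\ref{asm:traj} and~\ref{asm:tol}, let $w\in\cN(\nu)$. If a model
for $(\nu,\tau)$ exists, then every trial with decrease $\tau$ that
satisfies~\eqref{eq:inexact} is accepted.
\end{lemma}

\begin{proof}
We again drop the subscript~$\nu$. Let $P$ be a model, let
$E=P+B(P,P)+\theta\tau\bar e$, and let
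\begin{equation*}
 z(\theta)=J_\nu(\hat w(\theta)-\bar w(\nu))-P(\theta)=\sum_{j=0}^p\theta^jz_j .
\end{equation*}
By \eqref{eq:quadratic} and~\eqref{eq:defect},
\begin{equation}\label{eq:z}
 z+2B(P,z)+B(z,z)=(1-\theta)F^\nu(w)+D-E .
\end{equation}
We show by induction that $Z_j=\norm{z_0}+\dots+\norm{z_j}\le3\epsilon$ for $j\le p$.
For $j=0$ this holds because $P(0)=0$ and $w\in\cN(\nu)$. For $1\le j\le p$, we sum
the norms of the coefficients of degree at most $j$ in~\eqref{eq:z}. Using
\eqref{eq:model} and~\eqref{eq:inexact},
\begin{equation*}
 Z_j\le2\epsilon+\frac\epsilon4+\frac\epsilon{10}+\frac{2Z_j}{100}
 +\frac\omega2\bigl(Z_{j-1}^2+2Z_0Z_j\bigr)\le2.395\,\epsilon+0.05\,Z_j ,
\end{equation*}
so $Z_j\le3\epsilon$. The coefficients of degree greater than $p$ in~\eqref{eq:z} now
give
\begin{equation*}
 \sum_{j>p}\norm{D_j}\le\frac\epsilon{10}+\frac{2Z_p}{100}+\frac\omega2Z_p^2
 \le0.205\,\epsilon .
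\end{equation*}
Adding \eqref{eq:inexact} yields $\norm D_\Sigma\le\epsilon/2$.
\end{proof}

\section{Global complexity of extrapolation}\label{sec:global}

The decrease of the barrier parameter is found by backtracking. The algorithm does
not need to know $V$ or~$\kappa$.

\begin{algorithm}[Extrapolation with backtracking]\label{alg}\leavevmode
\begin{enumerate}
\item Input: an order $p\ge1$, parameters $\mu_0>\muf>0$, a tolerance function
$\epsilon$ and a point $w_0$.
\item Initialization: set $k=0$.
\item Iteration: with $w=w_k$ and $\nu=\mu_k$, let $\tau$ be the largest number
satisfying~\eqref{eq:cap}. Compute $u_1,\dots,u_p\in U$
satisfying~\eqref{eq:inexact}. As long as the trial is not accepted, halve $\tau$ and
compute the terms again. Set $w_{k+1}=\hat w(1)$ and $\mu_{k+1}=\mu_k-\tau$, and
increase $k$ by one. Repeat unless $\mu_k=\muf$.
\item Output: $w_k$.
\end{enumerate}
\end{algorithm}

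All trials of an iteration use the same matrix $J(w_k)$. The polynomial $P=0$ is a
model when $\tau\norm{\bar e}\le\epsilon(\nu)/10$. So, by
Lemmas~\ref{lem:invariant} and~\ref{lem:accept}, if $w_0\in\cN(\mu_0)$ then every
iteration is well defined, its backtracking ends at the latest when $\tau$ is this
small, and $w_k\in\cN(\mu_k)$ for all~$k$.

\begin{lemma}\label{lem:count}
Under Assumptions~\ref{asm:traj} and~\ref{asm:tol}, let $w_0\in\cN(\mu_0)$. Let
$I=[a,b]\subseteq[\muf,\mu_0]$ satisfy $\max_I\epsilon\le2\min_I\epsilon$, and
suppose that a model for $(\nu,\tau)$ exists for all $\nu\in I$ and $0<\tau\le h$.
Then at most $1+2(b-a)/h$ iterations start with $\mu_k\in(a,b]$.
\end{lemma}

\begin{proof}
The first trial of such an iteration has $\tau\ge\mu_k-a$, so its acceptance takes
the barrier parameter out of $(a,b]$. Otherwise, the accepted decrease is half of a
rejected one, and it exceeds $h/2$ by Lemma~\ref{lem:accept}.
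\end{proof}

\begin{theorem}\label{thm:main}
For problem~\eqref{eq:nlp}, under Assumptions~\ref{asm:traj} and~\ref{asm:tol}, let
$w_0\in\cN(\mu_0)$ and $p\ge1$. For any errors in the linear solves that are allowed
by~\eqref{eq:inexact}, Algorithm~\ref{alg} reaches a point of $\cN(\muf)$ in
\begin{equation}\label{eq:main}
 N_p\le Cp^2\,16^p\,(1+V)\,K^{2/(p+1)}
\end{equation}
iterations. For $p=1+\lfloor\sqrt{\log K}\rfloor$, this is at most
$C(1+V)\exp(C\sqrt{\log K})$.
\end{theorem}

\begin{proof}
Divide $[\muf,\mu_0]$ into $\Pi=\lceil(1+V)/\delta_p\rceil$ intervals $I$ of positive
length with $V(I)\le\delta_p$. On each of them $\epsilon$ varies by a factor of less
than two. By Lemmas~\ref{lem:model} and~\ref{lem:count}, and by the concavity of
$t\mapsto(1+t)^{2/(p+1)}$,
\begin{equation*}
 N_p\le Cp^2\sum_I(1+\kappa(I))^{2/(p+1)}\le Cp^2\,\Pi\,(1+\kappa/\Pi)^{2/(p+1)} .
\end{equation*}
Since $1+V\le\Pi\le C16^p(1+V)$, this proves~\eqref{eq:main}. For the stated order,
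$K^{2/(p+1)}\le\exp(2\sqrt{\log K})$, which proves the last claim.
\end{proof}

For $p=1$, the bound is $O(1+V+\kappa)$, the familiar form of the estimate for
first-order steps. Because inexact solves are allowed, a factorization can also be
shared between iterations.

\begin{corollary}\label{cor:fact}
In the setting of Theorem~\ref{thm:main}, solve the linear systems by iterative
refinement with the most recent factorization. After factorizing $J(w_0)$, factorize
$J(w_k)$ only when a refinement step fails to reduce the residual by a factor of
five. Then \eqref{eq:main} holds and at most $1+10V$ factorizations are made.
\end{corollary}

\begin{proof}
Suppose that $J(w_j)$ was factorized last and that $V([\mu_k,\mu_j])\le1/10$. By
Lemma~\ref{lem:invariant} and~\eqref{eq:gronwall},
\begin{equation*}
 \norm{J(w_k)J(w_j)^{-1}-\mathrm{Id}}\le1.03\cdot\exp(0.1)/0.97-1<1/5 ,
\end{equation*}
so no refinement step fails in iteration~$k$. Successive factorizations are
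therefore separated by a variation of more than $1/10$.
\end{proof}

The proofs so far use only that $F^0$ is a quadratic map and that $\bar e$ is a fixed
vector in~$R$. Theorem~\ref{thm:main} thus holds for any straight line of residuals
of any square quadratic system, including the lines followed by infeasible
interior-point methods.

\section{Convex quadratic programming}\label{sec:qp}

For convex quadratic programs, a valid tolerance is known in advance, and
extrapolation can be compared on every instance with the best polynomial
path-following method.

\begin{assumption}\label{asm:qp}
The objective has a positive semidefinite Hessian $H$, all constraints are affine,
$A_\cE$ has full row rank, and $\ker H\cap\ker A=\{0\}$. The space $W$ consists of
the points at which the first and third blocks of $F^\mu$ vanish, and it contains a
point with $(c_\cI(x),\lambda_\cI)>0$. The space $R$ is the complementarity block
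with the Euclidean norm, and $\epsilon(\mu)=\mu/100$.
\end{assumption}

We identify $R$ with $\mathbb R^m$ and write $s=c_\cI(x)$ and $\lambda$ for
$\lambda_\cI$. It is standard that the Jacobian is nonsingular wherever
$(s,\lambda)>0$, and that there is a unique trajectory $\bar w(\mu)$ with
$(\bar s,\bar\lambda)>0$, defined for all $\mu>0$ \cite{MA89,Wri97}. This is the
trajectory used below. The condition $u_j\in U$ means that the errors of the linear
solves are confined to the complementarity block. Set
\begin{equation*}
 L=\log\frac{\mu_0}{\muf},\qquad
 v(\mu)=\max\bigl\{\norm{\bar s'/\bar s}_\infty,
 \norm{\bar\lambda'/\bar\lambda}_\infty\bigr\},\qquad
 T=\int_{\muf}^{\mu_0}v(\mu)\,d\mu .
\end{equation*}
Thus $T$ is the length of $(\log\bar s,\log\bar\lambda)$ in the maximum norm.

Every direction in $U$ satisfies $\Delta s^T\Delta\lambda=\Delta x^TH\Delta x\ge0$.
For $a\in R$, let $(\Delta s,\Delta\lambda)$ belong to $J_\nu^{-1}a$, and put
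$a^s=\bar\lambda(\nu)\circ\Delta s$ and $a^\lambda=\bar s(\nu)\circ\Delta\lambda$.
Then
\begin{equation*}
 a=a^s+a^\lambda,\qquad\norm{a^s}^2+\norm{a^\lambda}^2\le\norm a^2,\qquad
 B_\nu(a,b)=\frac{a^s\circ b^\lambda+a^\lambda\circ b^s}{2\nu}.
\end{equation*}
With $[a]=\max\{\norm{a^s}_\infty,\norm{a^\lambda}_\infty\}/\nu$, it follows that
\begin{equation}\label{eq:B}
 [a]\le\frac{\norm a}\nu,\qquad\norm{B_\nu(a,b)}\le[a]\,\norm b,\qquad
 \norm{B_\nu(a,b)}\le\frac{\norm a\,\norm b}{2\nu}.
\end{equation}
These relations also hold for complex vectors, because the inequality
$\norm{a^s}^2+\norm{a^\lambda}^2\le\norm a^2$ applies to real and imaginary parts
separately. The last one gives $\omega(\mu)\le1/\mu$, so Assumption~\ref{asm:tol}
holds. Each iteration then needs $O(1+\log m)$ trials.

Since $v(\nu)=[e]$, we have $1/(2\mu)\le v\le\sqrt m/\mu$, as well as
$\norm{J_\mu'J_\mu^{-1}}\le2v$ and $\norm{F''[\bar w',\bar w']}\le2v\sqrt m$.
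Integrating, with the Cauchy--Schwarz inequality for $\kappa$,
\begin{equation}\label{eq:TVk}
 L/2\le T\le\sqrt m\,L,\qquad V\le4T,\qquad\kappa^2\le200\sqrt m\,LT .
\end{equation}

An \emph{admissible path of degree $q$} is a continuous curve
$(\hat w(t),\hat\mu(t))\in W\times\mathbb R$ made up of finitely many arcs. On each
arc, $\hat w$ is a polynomial of degree at most $q$ and $\hat\mu$ is a polynomial of
degree at most~$2q$. We require that $\hat\mu$ goes monotonically from $\mu_0$ to
$\muf$ and that throughout
\begin{equation}\label{eq:admissible}
 (\hat s,\hat\lambda)>0,\qquad\norm{\hat s\circ\hat\lambda-\hat\mu e}\le\hat\mu/4 .
\end{equation}
The degree $2q$ allows $\hat\mu$ to be the mean complementarity. Let $N_q^*$ be the
least number of arcs of such a path; the arcs need not be computable by any
particular method. By~\eqref{eq:arc}, Algorithm~\ref{alg} traces an admissible path
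of degree~$p$ from a positive starting point, so $N_p\ge N_p^*$.

\begin{lemma}\label{lem:prox}
Under Assumption~\ref{asm:qp}, let $w\in W$ satisfy $(s,\lambda)>0$ and
$s\circ\lambda=\mu(e+\rho)$ with $\norm\rho\le1/4$. Then $\alpha=s/\bar s(\mu)$ and
$\gamma=\lambda/\bar\lambda(\mu)$ satisfy $\norm{\alpha-e}\le4\norm\rho$ and
$\norm{\gamma-e}\le4\norm\rho$. If $\norm\rho\le1/100$, then $w\in\cN(\mu)$.
\end{lemma}

\begin{proof}
We have $\alpha\circ\gamma=e+\rho$ and $(\alpha-e)^T(\gamma-e)\ge0$. The latter can
be written as
\begin{equation*}
 \sum_i(\sqrt{\alpha_i}-\sqrt{\gamma_i})^2\le\sum_i(\sqrt{1+\rho_i}-1)^2,
\end{equation*}
and the right-hand side is at most $\norm\rho^2/3$. With
$\psi=\frac12\log(\alpha/\gamma)$, the $i$th term on the left is
$4\sqrt{1+\rho_i}\sinh^2(\psi_i/2)\ge\psi_i^2/2$. Hence $\norm\psi\le\norm\rho$, and
the vectors $\log\alpha,\log\gamma=\frac12\log(e+\rho)\pm\psi$ have norm at most
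$2\norm\rho\le1/2$. This gives the first claim. The second follows from
$J_\mu(w-\bar w(\mu))=\mu(\alpha+\gamma-2e)=\mu(\rho-(\alpha-e)\circ(\gamma-e))$.
\end{proof}

A polynomial arc near the trajectory forces the trajectory itself to be regular in a
complex neighborhood.

\begin{lemma}\label{lem:disc}
Under Assumption~\ref{asm:qp}, for every $q\ge1$, $[\muf,\mu_0]$ can be divided into
at most $Cq^4(N_q^*+L)$ intervals $I$ with $\max I\le2\min I$ that have the following
property. If $I$ has length $\ell$ and $\nu\in I$, then $y_\nu$ extends
holomorphically to a neighborhood of the disc $\abs{\mu-\nu}\le\ell/4$, on which
$y_\nu+B_\nu(y_\nu,y_\nu)=(\mu-\nu)e$ and $[y_\nu]\le1/500$.
\end{lemma}

\begin{proof}
Take an admissible path with $N_q^*$ arcs and cut it where $\hat\mu$ first reaches
each value $2^{-j}\mu_0$. This gives $O(N_q^*+L)$ arcs, on each of which $\hat\mu$
varies by a factor of at most two. Consider one on which $\hat\mu$ is not constant,
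parameterized by $t\in[0,1]$. Fix $t_0\in[0,1]$, and let $\nu=\hat\mu(t_0)$ and
$B=B_\nu$.

Each product $\hat s_i\hat\lambda_i$ has degree at most $2q$, and its values lie
between $3/8$ and $5/4$ times $\max\hat\mu$. As $\frac54(\exp(1/4)-1)<\frac38$,
\eqref{eq:markov} shows that it has no complex zero within distance $1/(32q^2)$
of~$t_0$. Let $\beta>0$ be a small absolute constant, and let $t$ be complex with
$\abs{t-t_0}<\beta/q^3$. Writing $\hat s_i$ as a product of linear factors,
\begin{equation*}
 \abs{\hat s_i(t)/\hat s_i(t_0)-1}\le(1+32\beta/q)^q-1\le C\beta,
\end{equation*}
and the same holds for $\hat\lambda_i$. For $r=\hat s\circ\hat\lambda-\hat\mu e$,
\eqref{eq:markov} gives $\norm{r(t)-r(t_0)}\le C\beta\nu$.

Set $a=J_\nu(\hat w(t)-\hat w(t_0))$ and $b=J_\nu(\hat w(t_0)-\bar w(\nu))$. By
Lemma~\ref{lem:prox}, $[a]\le C\beta$ and $\norm b\le2\nu$. Expanding
$F^0(\hat w(t))-F^0(\hat w(t_0))$ by~\eqref{eq:quadratic}, we find
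\begin{equation*}
 E:=a+B(a,a)-(\hat\mu(t)-\nu)e=r(t)-r(t_0)-2B(a,b),
\end{equation*}
so $\norm E\le C\beta\nu$ by~\eqref{eq:B}. For small $\beta$, the map
$z\mapsto-E-2B(a,z)-B(z,z)$ is a contraction of the complex ball
$\norm z\le2\norm E$. Its fixed point gives a solution $y=a+z$ of
\begin{equation}\label{eq:complex}
 y+B(y,y)=(\mu-\nu)e,\qquad\mu=\hat\mu(t),
\end{equation}
with $[y]\le C\beta$. We fix $\beta$ so that this is at most $1/500$.

Two solutions $y,\tilde y$ of \eqref{eq:complex} for the same $\mu$ satisfy
$y-\tilde y=-B(y+\tilde y,y-\tilde y)$, so at most one has $[y]<1/2$. For that
solution $\mathrm{Id}+2B(y,\cdot\,)$ is invertible. By the implicit function theorem,
the solution is therefore a holomorphic function of $\mu$ on the open set
$\Omega=\{\hat\mu(t):\abs{t-t_0}<\beta/q^3\}$, and it equals $y_\nu$ near~$\nu$.

It remains to find a disc in~$\Omega$. If $\mu'\notin\Omega$, then the at most $2q$
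zeros of $\hat\mu-\mu'$ have distance at least $\beta/q^3$ from~$t_0$. For
$\abs{t-t_0}\le\beta/(2q^4)$, this gives
\begin{equation*}
 \frac{\abs{\hat\mu(t)-\nu}}{\abs{\nu-\mu'}}
 =\Bigl\lvert\frac{\hat\mu(t)-\mu'}{\hat\mu(t_0)-\mu'}-1\Bigr\rvert
 \le\Bigl(1+\frac1{2q}\Bigr)^{2q}-1<2 .
\end{equation*}
Divide $[0,1]$ into $\lceil2q^4/\beta\rceil$ equal parts, and take their images under
$\hat\mu$ as the intervals~$I$. If $t_0$ lies in the part belonging to $I$, then both
end points of $I$ have distance less than $2\abs{\nu-\mu'}$ from~$\nu$. Hence
$\abs{\nu-\mu'}>\ell/4$, as required.
\end{proof}

\begin{theorem}\label{thm:qp}
Under Assumption~\ref{asm:qp}, let $w_0\in W$ satisfy $(s,\lambda)>0$ and
$\norm{s\circ\lambda-\mu_0e}\le\mu_0/100$. For all $p,q\ge1$, and for any errors
allowed by~\eqref{eq:inexact}, the number $N_p$ of iterations of
Algorithm~\ref{alg} and the length $T$ satisfy
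\begin{align}
 N_p&\le Cq^4\,m^{1/(2p+2)}\,(N_q^*+L),\label{eq:optimal}\\
 N_p&\le Cp^2\,16^p\,(1+\sqrt m\,L)^{1/(p+1)}(1+T)^{p/(p+1)},\label{eq:interp}\\
 T&\le Cq^4\,(N_q^*+L).\label{eq:converse}
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:prox}, $w_0\in\cN(\mu_0)$. Let $I$ be one of the intervals of
Lemma~\ref{lem:disc}, of length~$\ell$, and let $\nu\in I$; note that $\ell\le\nu$.
Cauchy's estimate gives $v(\nu)=[y_\nu'(\nu)]\le1/\ell$. Each interval thus
contributes at most $1$ to $T$, which proves~\eqref{eq:converse}.

On the disc of Lemma~\ref{lem:disc}, the equation for $y_\nu$ and \eqref{eq:B} give
$\norm{y_\nu}\le\nu\sqrt m/2$. Let $\tau=\zeta\ell/4$ with
$0<\zeta\le m^{-1/(2p+2)}/50$, and write
$Y(\theta)=y_\nu(\nu-\theta\tau)=\sum_{j\ge1}Y_j\theta^j$. The coefficients are real,
and by Cauchy's estimate $[Y_j]\le\zeta^j/500$ and
$\norm{Y_j}\le\zeta^j\nu\sqrt m/2$. Let $P$ be the part of $Y$ of degree at most~$p$.
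Then $\abs P_{\nu,\Sigma}\le\abs Y_{\nu,\Sigma}\le1/500$, and
\begin{equation*}
 \norm{P+B_\nu(P,P)+\theta\tau e}_\Sigma=\norm{(P-Y)+B_\nu(P+Y,P-Y)}_\Sigma
 \le2\nu\sqrt m\,\zeta^{p+1}\le\frac\nu{1000}.
\end{equation*}
So $P$ is a model for $(\nu,\tau)$. By Lemma~\ref{lem:count}, each interval accounts
for at most $1+400m^{1/(2p+2)}$ iterations, which proves~\eqref{eq:optimal}.

Finally, $(1+V)K^{2/(p+1)}=(1+V)^{(p-1)/(p+1)}(1+V+\kappa)^{2/(p+1)}$.
By~\eqref{eq:TVk}, we have $1+V\le4(1+T)$ and
$(1+V+\kappa)^2\le C(1+\sqrt m\,L)(1+T)$. Hence \eqref{eq:interp} follows from
Theorem~\ref{thm:main}.
\end{proof}

For $p\ge\log m$, the factor $m^{1/(2p+2)}$ in~\eqref{eq:optimal} is less than two.
Inequalities \eqref{eq:interp} and~\eqref{eq:converse} say what a fixed order
achieves. If $N_q^*+L$ is smaller than the short-step bound $1+\sqrt m\,L$ by a
factor $\sigma$, then $N_p$ is smaller than that bound by a factor of at least
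$\sigma^{p/(p+1)}$, up to a constant depending on $p$ and~$q$. The exponent is $1/2$
for Newton steps and $4/5$ for the order used in the experiments of \cite{HF25}.

Inequality~\eqref{eq:interp} also turns any componentwise bound on the tangent into
an iteration bound for all orders. As an example, let the constraints be $x\ge0$,
and suppose that $H_{ii}-\sum_{j\ne i}\abs{H_{ij}}\ge\gamma>0$ for all~$i$. The row
of $(H+\mu\operatorname{diag}(\bar x)^{-2})\bar x'=e/\bar x$ in which
$\abs{\bar x_i'}$ is largest gives $\norm{\bar x'}_\infty\le1/(2\sqrt{\gamma\mu})$.
Since $\bar\lambda'=H\bar x'$, the numbers $\mu\bar x_i'/\bar x_i$ and
$\mu\bar\lambda_i'/\bar\lambda_i$ have sum $1$ and a product of modulus at most
$\norm H_\infty/(4\gamma)$. Hence $T\le(1+\sqrt{\norm H_\infty/\gamma})L$. For fixed
$p$ and bounded $\norm H_\infty/\gamma$, the number of iterations is then at most a
constant times $m^{1/(2p+2)}(1+L)$.

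\section{Lower bounds}\label{sec:lower}

The first example shows that the exponents in \eqref{eq:main} and~\eqref{eq:optimal}
cannot be reduced.

\begin{proposition}\label{prop:exponent}
Consider minimizing $\frac12\norm x^2$ subject to $x\ge0$ in $\mathbb R^m$, in the
setting of Assumption~\ref{asm:qp}, with $\mu_0=1$, $\muf=1/2$ and
$w_0=\bar w(1)$. Then $V=O(1)$, $K=\Theta(m^{1/4})$ and $N_1^*=1$. With exact solves,
$N_p\ge m^{1/(2p+2)}/8$ for every~$p$.
\end{proposition}

\begin{proof}
The trajectory is $\bar x=\bar\lambda=\sqrt\mu\,e$. It is a single admissible arc of
degree one, $V=O(1)$, and $\kappa=\sqrt{50}\,m^{1/4}\log2$. By symmetry, each iterate
has $x=\lambda=\xi e$ with $\abs{\xi^2-\mu_k}\le\mu_k/(100\sqrt m)$. With
$\zeta=1-\mu_{k+1}/\xi^2$, the accepted arc is the Taylor polynomial of
$\xi\sqrt{1-\theta\zeta}\,e$. Acceptance implies
\begin{equation*}
 \norm{D_{p+1}}=2\xi^2\Bigl\lvert\binom{1/2}{p+1}\Bigr\rvert\,\abs\zeta^{p+1}\sqrt m
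 \le\frac{\mu_k}{200}.
\end{equation*}
As $\abs{\binom{1/2}{j}}\ge1/(4j^2)$ for $j\ge1$, we get
$\abs\zeta\le3m^{-1/(2p+2)}$. Hence $\mu_k-\mu_{k+1}\le4m^{-1/(2p+2)}$ for all~$k$.
\end{proof}

The second example shows that the factor $\exp(C\sqrt{\log K})$ is not an artifact
of the proof. It imitates the recursion in Lemma~\ref{lem:reg}: each group of
constraints doubles the frequency of a small oscillation and passes it on to a
smaller group.

\begin{proposition}\label{prop:cascade}
For every sufficiently large integer $d$, there are a linear program satisfying
Assumption~\ref{asm:qp} and an interval $[\muf,\mu_0]$ such that $T$ and $V$ are
$O(1)$, $\log m$ and $\log K$ are $O(d^2)$, and
\begin{equation*}
 (q+1)N_q^*\ge2^d\qquad\text{for all }q\ge1 .
\end{equation*}
In particular, for every order $p$, Algorithm~\ref{alg} solves at least
$pN_p\ge\frac12\exp(\sqrt{\log K}/C)$ linear systems, and $K\to\infty$ as
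$d\to\infty$.
\end{proposition}

\begin{proof}
Let $\eta=5^{-d}$. The variables are $x_0,\dots,x_d$, and the constraints are
\begin{equation*}
 s_0=1+\eta^4x_0\ge0,\qquad s_j^\pm=\sigma_j\pm\eta x_{j-1}\ge0\quad(1\le j\le d),
\end{equation*}
where $\sigma_j=1+\eta^2(1+x_j)/2$. Each constraint with index $j$ is repeated
$m_j=\eta^{-8(d+1-j)}$ times, so $\log m=O(d^2)$. The objective is the sum of all $m$
slacks. The constraint matrix has full column rank, and $x=0$, $\lambda=e$ is
strictly feasible. Let $\mu=1+\eta^4t$ with $t\in[-1,1]$.

A point with positive slacks lies on the trajectory exactly when
$\sum_i(1-\mu/s_i)\nabla s_i=0$, the sum being over all $m$ constraints. After
multiplication by positive factors, the components of this equation are
\begin{align*}
 x_0-t+2\eta^2\mu x_0\,\frac{s_0}{s_1^+s_1^-}&=0,\\
 \sigma_j(1+x_j-2\eta^2t)-2x_{j-1}^2
 +4\eta^6\mu x_j\,\frac{s_j^+s_j^-}{s_{j+1}^+s_{j+1}^-}&=0\qquad(1\le j\le d),
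\end{align*}
where the last term is absent for $j=d$. They have the form
\begin{equation}\label{eq:cascade}
 x_0=t+\eta^2\Psi_0(x,t),\qquad x_j=2x_{j-1}^2-1+\eta^2\Psi_j(x,t).
\end{equation}
Each $\Psi_j$ depends on $t$ and at most three components of~$x$. For
$\norm x_\infty\le2$ and $\abs t\le1$, all slacks lie in $[1/2,2]$, and the $\Psi_j$
and their first derivatives are bounded by~$C$.

Without the terms $\Psi_j$, the solution of~\eqref{eq:cascade} is
$x_j^0=\cos(2^j\arccos t)$. For $x$ in the box $\norm{x-x^0}_\infty\le1/10$, define
$\tilde x_0=t+\eta^2\Psi_0(x,t)$ and
$\tilde x_j=2\tilde x_{j-1}^2-1+\eta^2\Psi_j(x,t)$. For large $d$, induction on $j$
gives
\begin{equation*}
 \abs{\tilde x_j-x_j^0}\le5\abs{\tilde x_{j-1}-x_{j-1}^0}+C\eta^2
 \qquad\text{and}\qquad\abs{\tilde x_j-x_j^0}\le C5^d\eta^2\le1/10 .
\end{equation*}
By Brouwer's theorem the box contains a solution of~\eqref{eq:cascade}, and by
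uniqueness this solution is~$\bar x$. Differentiating \eqref{eq:cascade}, we find in
the same way that $X=\norm{d\bar x/dt}_\infty$ satisfies
$X\le5^d+C5^d\eta^2(1+X)$, so $X\le3/\eta$. Every slack therefore has a bounded
logarithmic derivative with respect to~$t$, and so has every multiplier $\mu/s_i$.
Hence $T=O(1)$, and \eqref{eq:TVk} gives $V=O(1)$ and $K=O(m^{1/4})$.

Consider an admissible path. The constraints $s_d^\pm$ are repeated $\eta^{-8}$
times, so Lemma~\ref{lem:prox} gives
$\abs{\hat s_d^\pm/\bar s_d^\pm(\hat\mu)-1}\le\eta^4$. Adding the two slacks, we
obtain $\abs{\hat x_d-\bar x_d(\hat\mu)}\le4\eta^2$. The function $x_d^0$ alternates
between $1$ and $-1$ at $2^d+1$ values of~$t$. Thus $\hat x_d$ has alternating signs
at $2^d+1$ successive points of the path. At most $q+1$ of them lie on one arc, which
proves the bound on $N_q^*$. The last claims follow from $N_p\ge N_p^*$ and from
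\eqref{eq:main} with $p=1$.
\end{proof}

Locally, $p$ Newton steps with a fixed matrix have the same order as one
extrapolation step of order~$p$. The last example shows that the two differ
globally.

\begin{proposition}\label{prop:newton}
For every $M\ge1$, there is a problem~\eqref{eq:nlp} in four variables that satisfies
Assumptions~\ref{asm:traj} and~\ref{asm:tol} on $[\muf,\mu_0]=[1,2]$, with $V=O(1)$
and $K=O(\sqrt M)$, and that has the following property. If
$1\le\nu-\tau<\nu\le2$ and $\tau\ge M^{-1/4}$, then no iterate of Newton's method
with unit steps for $F^{\nu-\tau}$, started at $\bar w(\nu)$, lies in
$\cN(\nu-\tau)$. This holds both when the Jacobian is updated at every step and when
it is kept fixed.
\end{proposition}

These methods therefore need more than $M^{1/4}$ decreases of $\mu$, even if they are
restarted on the trajectory each time. In contrast, \eqref{eq:main} grows like
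$M^{1/(p+1)}$.

\begin{proof}
Minimize $x_1$ subject to $x_1\ge0$ and
\begin{equation*}
 x_2-x_1^2=0,\qquad x_3-x_1x_2=0,\qquad x_4+x_4^2-M(x_2^2-x_1x_3)=0 .
\end{equation*}
Let $W=\{w:\lambda=(1,0,0,0)\}$. On $W$, the nonzero components of $F^\mu$ are
$x_1-\mu$ and the three equality constraints. They make up $R$, with norm
$\max\{M\abs{r_1},M\abs{r_2},M\abs{r_3},\abs{r_4}\}$. Take
$\bar x(\mu)=(\mu,\mu^2,\mu^3,0)$. The matrix $J_\mu$ is unit lower triangular. For
$\norm a\le1$, the first three components of $J_\mu^{-1}a$ are $O(1/M)$ and the last
is $O(1)$. It follows that $\omega$ and $\norm{J_\mu'J_\mu^{-1}}$ are $O(1)$, while
$\norm{F''[\bar w',\bar w']}=O(M)$. Let $\epsilon$ be a small absolute constant.
Then Assumption~\ref{asm:tol} and the bounds on $V$ and $K$ hold, and all points of
$\cN(\mu)$ satisfy
\begin{equation}\label{eq:box}
 M\abs{x_j-\bar x_j(\mu)}<1\quad(j\le3),\qquad\abs{x_4}<1 .
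\end{equation}

Note that $M\tau^j\ge1$ for $1\le j\le4$. The starting point has error $\tau$ in
$x_1$. The first iterate of both methods is $\bar x(\nu)-\tau\bar x'(\nu)$, with
error $(0,-\tau^2,\tau^3-3\nu\tau^2,0)$. Both points violate~\eqref{eq:box}.

With updates, successive errors $z,z^+$ satisfy $J(w)z^+=\frac12F''[z,z]$, so the
second iterate has error $(0,0,0,-M\tau^4)$. From then on only $x_4$ changes, through
$x_4\mapsto x_4^2/(1+2x_4)$, and this map preserves $x_4\le-1$.

Without updates, successive displacements $u,u^+$ from $\bar w(\nu)$ satisfy
$J_\nu u^+=-\tau\bar e-\frac12F''[u,u]$. Substitution shows that the second iterate
has error $(0,0,\tau^3,0)$ and the third has error $(0,0,0,M\tau^4)$. From then on
$x_4\mapsto-x_4^2$, which preserves $\abs{x_4}\ge1$. So \eqref{eq:box} never holds
for either method.
\end{proof}

\section{Discussion and future research}

For quadratic data, the cost of following a nonsingular trajectory has been bounded
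by the variation of the Jacobian and the tolerance, times a factor that extrapolation
reduces from $K$ to $K^{2/(p+1)}$. Under the acceptance test used here, errors in the
linear solves add up and are not amplified with the order. The conditioning of the
problem still determines how hard it is to achieve~\eqref{eq:inexact} in
floating-point arithmetic. The constants have not been optimized, and no claim about
practical performance is made.

Theorem~\ref{thm:main} is a statement about a given trajectory. For a nonconvex
problem, it does not provide a trajectory free of singular points or a point close to
one, and a valid tolerance requires an upper bound on~$\omega$. For convex quadratic
programs, the worst-case bound of order $\sqrt m\,L$ is not improved, since only
$T\le\sqrt m\,L$ has been shown in general.

Two questions remain. The proof of Lemma~\ref{lem:reg} uses that the Jacobian is an
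affine function of the point, so that its variation is controlled at averages of
points of the trajectory. It would be useful to know which quantity replaces $V$ for
general smooth data. Moreover, the comparison in Theorem~\ref{thm:qp} concerns paths
in a Euclidean neighborhood, and the corresponding question for wide neighborhoods is
not addressed here.

\end{document}
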